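# EXACT MEMORY COST OF NORMALIZATION COARSENING IN MULTI-STEP POLICY CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust policy certificate is sharp when its inverse weights are normalized at every history. Over $T$ decisions there are exponentially many histories, so it is natural to normalize on a summary. We determine how much that summary has to remember. Consider a finite ergodic decision process with integer rewards, a constant reference propensity and a nontrivial certificate. For $k\le\sqrt T/\log T$, the best summary updated online with $k$ memory states loses $\theta^{-1}\log(T/k)+O(1)$ in certified total reward, where $\theta$ is explicit. For $k\ge\sqrt T\log T$, it loses $O(1)$. The loss thus declines to half its worst value and then collapses. Sufficient statistics do not remove it: the running reward, and even the full table of transition counts, lose $\theta^{-1}\log\log T+O(1)$. We also find the loss of sliding windows. The proofs reduce normalization to capacity constraints and establish a likelihood inequality for arbitrary time-varying finite memories.

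## 1 Introduction

Under unobserved confounding, a policy's value can be bounded by minimizing over the inverse weights that a sensitivity model permits (Tan, 2006). These weights satisfy one normalization equation per history. Imposing the equations only within groups gives a weaker certificate that remains valid. For one decision, Anonymous (2026) identifies the resulting *normalization loss* with an excess pinball risk. In particular, a summary, or *interface*, is lossless if it determines the conditional law of the treated reward.

With repeated decisions, the history grows and its summary is usually updated as observations arrive. We ask how much memory such an interface needs to preserve the certificate. The one-step result suggests that the Markov state and the running reward should be enough, since they determine the conditional law of the return. They are not, yet a smaller memory does better.

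We make three contributions.

- **Optimal loss at a given memory.** We find the least loss over all $k$-state interfaces up to an additive constant, outside a logarithmic window around $k=\sqrt T$ (Theorem 1).
- **Loss of standard summaries.** We determine the loss of windows and of sufficient statistics to the same accuracy. Two cells per step give bounded loss if they need not be updated recursively (Theorem 2).
- **Two tools.** We convert path laws that approximately satisfy capacity constraints into exactly normalized weights, and we bound the likelihood information that a finite memory retains (Propositions 1–2).

## 2 Related Work

One-step sharp and relaxed bounds follow from quantile duality (Dorn & Guo, 2023; Tan, 2024). We adopt the comparison of Anonymous (2026), which coarsens normalization while holding the sensitivity boxes fixed. Our sequential model and its sharp program are those of Tan (2023), who also notes that restricted dual functions give conservative bounds. Kausik et al. (2022) study how confounded evaluation error depends on the horizon. We know of no earlier result that quantifies normalization loss in terms of horizon or memory.

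The two extreme endpoints below have logarithmic corrections with coefficients $1/2$ and $3/2$. These are familiar from the random energy model and from branching processes (Bramson, 1978; Addario-Berry & Reed, 2009; Hu & Shi, 2009), and they serve here only as benchmarks. Kistler & Schmidt (2015) interpolate between them by changing the underlying tree. We borrow exponential tilting, barrier events and three-block estimates from this literature, especially Aïdékon & Shi (2010). Logarithmic barriers are treated by Pemantle & Peres (1995), and our rotation argument adapts the cycle lemma (Dvoretzky & Motzkin, 1947).

Testing with time-varying finite memory goes back to Cover (1969). The coin problem concerns the memory needed to separate nearby laws (Braverman et al., 2020). We instead need the memory required to retain almost the whole error exponent between two fixed laws.

## 3 Model and Normalization Interfaces

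The process has a finite state space $\mathcal S$, a fixed initial state $S_0$ and binary actions $A_0,\dots,A_{T-1}$. The target is to always treat. A unit is *on policy at $t$* if $A_0=\dots=A_{t-1}=1$, and its history is then $H_t=(S_0,\dots,S_t)$.

Under the observed law, an on-policy unit is treated with probability $e_0\in(0,1)$ given $H_t$. It then moves according to an irreducible aperiodic kernel $Q(s,s')$. We also write $Q$ for the law of this chain. Nothing is assumed about units that have left the policy. Rewards $r(s,s')$ are integers, and $R_t=\sum_{i=1}^t r(S_{i-1},S_i)$.

Let $S^*$ be the potential always-treat path, which agrees with the observed path while the unit is on policy. For fixed $\lambda>1$, the sensitivity class consists of the causal laws that reproduce the observed law and satisfy

$$\lambda^{-1}\le\frac{\operatorname{odds}q_t}{\operatorname{odds}e_0}\le\lambda,\qquad q_t=\Pr(A_t=1\mid S^*,\text{ on policy at }t).\tag{1}$$

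This is the joint model of Tan (2023). Equivalently, $e_0/q_t\in[\alpha,\beta]$, where

$$\alpha=e_0+(1-e_0)/\lambda<1<\beta=e_0+(1-e_0)\lambda.$$

An interface is a sequence $Z_t=\phi_t(H_t)$ for $t<T$. By convention $Z_T=H_T$. Optimizing over functions $D_t$ of the complete path, define

$$V_Z=\min\mathbb E_Q(D_0R_T)\quad\text{subject to}\quad D_T=1,\quad \alpha D_{t+1}\le D_t\le\beta D_{t+1},\quad \mathbb E_Q(D_t\mid Z_t)=1.\tag{2}$$

In terms of inverse weights, $D_t=\prod_{i=t}^{T-1}(e_0w_i)$. The last constraint says that, within each cell of $Z_t$, the weighted units who complete treatment reproduce the mass on policy at $t$. As in the one-step comparison, the weights keep their full path dependence.

The choice $Z_t=H_t$ gives the sharp causal lower bound $V_H$ (Appendix A.1). The normalization loss is $L_Z=V_H-V_Z\ge0$. A factual baseline would cancel from this difference.

A **$k$-state interface** has the form

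$$Z_t=(S_t,J_t),\qquad J_t\in\{1,\dots,k\},\qquad J_{t+1}=f_t(J_t,S_t,S_{t+1}),$$

with $J_0$ fixed. The maps $f_t$ may depend arbitrarily on time, the horizon and the model. Let $L_k^*$ be the least loss among these interfaces.

## 4 Exact Normalization Loss

### 4.1 Optimal loss and consequences

With $\operatorname{spr}$ denoting spectral radius, put

$$\kappa(\vartheta)=\log\operatorname{spr}\big[\beta Q(s,s')e^{-\vartheta r(s,s')}\big],\qquad v=\sup_{\vartheta>0}\frac{-\kappa(\vartheta)}{\vartheta}.\tag{3}$$

Call the certificate *nontrivial* if the supremum is attained, and write $\theta$ for the maximizer. Otherwise every endpoint is within $O(1)$ of the smallest possible return (Appendix A.1). For example, independent fair binary rewards with $e_0=1/2$ and $\lambda=2$ give $v\approx0.084$ and $\theta^{-1}\approx0.42$.

Throughout, $T$ is large. The constants $c,C>0$ and the $O(1)$ terms depend only on $(Q,r,e_0,\lambda)$.

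**Theorem 1 (Optimal loss with $k$ memory states).** *If the certificate is nontrivial, then*

$$L_k^*=\begin{cases}\theta^{-1}\log(T/k)+O(1),&1\le k\le\sqrt T/\log T,\\[2pt] O(1),&k\ge\sqrt T\log T.\end{cases}$$

*Moreover, every interface satisfies $L_Z\le\theta^{-1}\log T+O(1)$.*

The case $k=1$ shows that normalizing on the Markov state gains only $O(1)$ over pooling all histories. For $k=\lfloor T^\gamma\rfloor$, the ratio $L_k^*/L_1^*$ tends to $1-\gamma$ when $\gamma<1/2$ and to zero when $\gamma>1/2$. No exponent below $1/2$ removes even half of the loss.

### 4.2 Comparisons with standard summaries

Let $N_t$ be the table of transition counts through time $t$.

**Theorem 2 (Windows, sufficient statistics and two cells).** *Suppose the certificate is nontrivial.*

*(a) For $0\le m\le T/2$, the window $Z_t=(S_{(t-m)_+},\dots,S_t)$ has*
$$L_Z=\theta^{-1}\log\frac{T}{\sqrt{m+1}}+O(1).$$

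*(b) If, for every $t<T$, $Z_t$ determines $R_t$ and is determined by $N_t$, then*
$$L_Z=\theta^{-1}\log\log T+O(1).$$

*(c) Some interface with $Z_t\in\{0,1\}$ for all $t<T$ has $L_Z=O(1)$.*

A window covering half the episode still incurs half the worst loss, to leading order. Part (b) includes $(S_t,R_t)$, so the one-step sufficiency principle fails by an unbounded amount. Part (c) shows that the obstacle in Theorem 1 is the memory needed to compute the cells, and not their number.

## 5 Capacities and Counter Interfaces

### 5.1 From weights to capacities

For an event $G$ determined by $H_t$, define $\operatorname{cap}_t(G)=\beta^tQ(G)$. A path law $\nu$ is *$K$-admissible* for $Z$ if

$$\nu(Z_t=z)\le K\operatorname{cap}_t(Z_t=z)\qquad\text{for all }t\le T\text{ and all }z.\tag{4}$$

Fixing the first $j$ transitions turns $Z$ into an interface of horizon $T-j$ started at $S_j$. We call this a *continuation* of $Z$.

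**Proposition 1 (Capacity reduction).** *(a) If $D$ is feasible in (2), then $D_0Q$ is a 1-admissible law.*

*(b) Let $b\ge0$. Suppose every continuation of horizon $T'\in[5T/6,T]$ has a $K$-admissible law with mean return at most $vT'+b$. Then $V_Z\le vT+b+C_K$.*

Let $\psi$ be a positive right eigenvector of the matrix in (3) at $\theta$. Write $\mathbb P$ and $\mathbb E$ for the chain with kernel

$$\beta Q(s,s')e^{-\theta(r(s,s')-v)}\psi(s')/\psi(s).$$

Put $Y_t=\theta(R_t-vt)$. The factors $\psi$ telescope, so

$$c\,\mathbb E(e^{Y_t};G)\le\operatorname{cap}_t(G)\le C\,\mathbb E(e^{Y_t};G).\tag{5}$$

The walk $Y$ is centered under $\mathbb P$. An interface strengthens the certificate by placing its unusually low values in cells of small capacity.

### 5.2 Interface constructions

Let $\mathbb D=\{1,2,4,\dots\}$. Given a deterministic curve $b_t$, put

$$U_t=Y_t-b_t,\qquad \chi_t=\min\{x\in\mathbb D:U_i>-x\text{ for all }i<t\}.$$

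A *counter* stores $(R_t,\chi_t)$ until it halts, and one absorbing symbol from then on. It can be updated recursively.

- The **small counter** of size $d\ge1$ uses $b_t=0$. It halts as soon as $Y_t\ge d/\chi_t$ or $\chi_t>\sqrt d$. Since rewards are integers, at each time it has at most $1+\sum_{x\in\mathbb D,\,x\le\sqrt d}C(x+d/x)\le Cd$ states.
- The **large counter** uses
$$b_t=\big(\tfrac32\log T-2\log(T-t+1)\big)_+.\tag{6}$$
It halts as soon as $Y_t\ge C_1\sqrt{T\log T}$ or $\chi_t>2\log T$, where $C_1$ is a large constant. It has $O(\sqrt{T\log T}\log\log T)$ states, fewer than $\sqrt T\log T$.
- The **two-cell interface** also uses (6). It inspects level $x\in\mathbb D$ at the odd multiples of $x$, so each positive time inspects exactly one level. It sets $Z_t=1$ if $t$ is the first inspection of its level $x$ at which $U_t\le-x$, and $Z_t=0$ otherwise.

### 5.3 Limits of finite memory

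Let $W_t$ be the logarithm of the capacity of the cell occupied at time $t$.

**Proposition 2 (Finite-memory inequality).** *There is $\delta>0$, depending only on the model, such that every $k$-state interface satisfies*

$$\mathbb E\exp(-\delta W_t/k)\le Ce^{-ct/k^2},\qquad t<T.$$

Once $t$ is much larger than $k^2$, a typical path occupies a cell of capacity greater than one, and such a cell imposes no constraint in (4). This explains the jump in Theorem 1. Half the loss is recovered near the start of the episode, where memory helps gradually. The other half is recovered near the end, which requires $k^2$ to reach the scale of $T$.

## 6 Conclusion

Preserving a multi-step certificate up to a constant takes $T^{1/2+o(1)}$ memory states. Below this scale the optimal loss is $\theta^{-1}\log(T/k)+O(1)$. Effective interfaces record when the running reward first crosses certain levels, which is information that the usual sufficient statistics discard.

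These are population results, and the additive constants are not evaluated. We have not determined the loss for $\sqrt T/\log T<k<\sqrt T\log T$, or for state-dependent reference propensities.

## A Proofs

We show that each endpoint equals $vT+a/\theta+O(1)$, with $a$ as follows.

| Interface | $a$ |
|---|---|
| Full history, large counter, two cells | $\frac32\log T$ |
| Between $R_t$ and $N_t$ | $\frac32\log T-\log\log T$ |
| Best $k$-state, $k\le\sqrt T/\log T$ | $\log(k\sqrt T)$ |
| Window, $m\le T/2$ | $\frac12\log((m+1)T)$ |

We also show that every endpoint is at least $vT+(2\theta)^{-1}\log T-C$. Both theorems follow by subtraction. All estimates are uniform in the initial state.

### A.1 Feasible weights and capacities

**Sharpness.** This argument follows Tan (2023). A compatible law satisfies $\Pr(S^*=\omega)\prod_{i<T}q_i(\omega)=e_0^TQ(\omega)$. With $D_t=\prod_{i\ge t}e_0/q_i$, it follows that

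$$\Pr(S^*=\omega,\text{ on policy at }t)=e_0^tQ(\omega)D_t(\omega).$$

Summing over the extensions of a history gives $\mathbb E_Q(D_t\mid H_t)=1$.

Conversely, let $D$ be feasible for the full history. Draw $S^*\sim D_0Q$ and treat on-policy units with probability $e_0D_{t+1}/D_t$. After a departure, use the observed conditional law. The same display shows that this reproduces the observed law, and (1) holds.

**Proof of Proposition 1.** Part (a) follows from $D_0\le\beta^tD_t$.

For (b), suppose $0\le 2i\le T/6$. Let $p_i$ be the $Q$-density of the law that follows $Q$ for $2i$ steps and then follows the assumed continuation law. For larger $i$, put $p_i=1$. Then

$$\mathbb E_Q(p_i\mid H_t)=1\ \ (t\le2i),\qquad \mathbb E_Q(p_i\mid Z_t)\le1+K\beta^{t-2i}\ \ (t\le T).$$

For small $\epsilon>0$, define

$$P_t=\epsilon\sum_{i<t}\beta^{i-t}p_i,\qquad g_t=\mathbb E_Q(P_t\mid Z_t),\qquad D_t=P_t+(1-g_t)\,\epsilon\sum_{i\ge t}(1-\epsilon)^{i-t}p_i.$$

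We have $0\le g_t\le\epsilon\sum_{i<t}(\beta^{i-t}+K\beta^{-i})\le C_K\epsilon$. Also $\mathbb E_Q(D_t\mid Z_t)=g_t+(1-g_t)=1$, which at $t=T$ gives $D_T=1$.

The coefficient of $p_i$ in $D_t$, divided by its coefficient in $D_{t+1}$, equals

$$\beta\ \ (i<t),\qquad \beta(1-g_t)\ \ (i=t),\qquad (1-\epsilon)\frac{1-g_t}{1-g_{t+1}}\ \ (i>t).$$

All three lie in $[\alpha,\beta]$ for a small $\epsilon$ independent of $T$. Hence $D$ is feasible.

Finally, $\mathbb E_Q(p_iR_T)\le vT+b+Ci$. When $2i>T/6$, this follows from $|R_T|\le CT$. Averaging with the weights $\epsilon(1-\epsilon)^i$ in $D_0$ proves (b). ∎

**The trivial case.** Let $r_*$ be the least mean reward of a cycle. Shortest-path potentials give a function $u$ with $r'(s,s')=r(s,s')-r_*+u(s)-u(s')\ge0$ on all possible transitions. Equality holds along a minimizing cycle. Thus $-\kappa(\vartheta)/\vartheta\to r_*$ as $\vartheta\to\infty$, while the ratio tends to $-\infty$ at zero.

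If (3) is not attained, then $v=r_*$ and $\operatorname{spr}[\beta Qe^{-\vartheta r'}]\ge1$ for every $\vartheta$. The limit matrix $[\beta Q\mathbf 1\{r'=0\}]$ therefore has an irreducible block of spectral radius at least one. Move to this block in boundedly many steps, and then follow its kernel normalized by its Perron eigenvalue and eigenvector. This law is $C$-admissible for the full history and has $R_T\le r_*T+C$. Proposition 1 gives $V_H\le r_*T+C$, while every path has $R_T\ge r_*T-C$.

### A.2 Walk estimates

From now on the certificate is nontrivial. The stationary mean reward under $\mathbb P$ is $-\kappa'(\theta)$, which equals $v$ by the first-order condition in (3). The Poisson equation gives a martingale

$$M_t=Y_t+u(S_t)-u(S_0)$$

with bounded increments, for some function $u$. Its stationary increment variance $\sigma^2$ is positive. Otherwise $Y$ would be bounded, and (5) would bound $\beta^t$.

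We use three standard facts about centered additive functionals of a finite irreducible aperiodic chain.

- Donsker's theorem holds.
- Azuma's inequality gives $\mathbb P(\max_{i\le n}|Y_i|\ge y)\le Ce^{-cy^2/n}$.
- The Berry–Esseen theorem bounds the uniform distance between the distribution function of $Y_n/(\sigma\sqrt n)$ and the standard normal one by $C/\sqrt n$ (Nagaev, 1961).

Under the stationary law $\mathbb P_{\rm st}$, the reversed walk $Y_{n-i}-Y_n$ is again of this type.

Let $G_1$ depend on the path through time $n_1$, and let $G_2$ depend on the segment from $n_2\ge n_1$ to $t$. Sum over these two segments and apply Berry–Esseen between them. For every interval $I$, this gives

$$\mathbb P(G_1,G_2,Y_t\in I)\le\frac{C(1+|I|)}{\sqrt{n_2-n_1+1}}\,\mathbb P(G_1)\,\mathbb P_{\rm st}(G_2).\tag{7}$$

Summing over unit intervals and using (5) gives

$$\operatorname{cap}_t(G_1,G_2,Y_t\le y)\le\frac{Ce^y}{\sqrt{n_2-n_1+1}}\,\mathbb P(G_1)\,\mathbb P_{\rm st}(G_2).\tag{8}$$

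**Lemma 1.** *Fix a sufficiently large constant $h$.*

*(a) For $x,n\ge1$,*
$$\mathbb P\big(Y_i\ge-x-2\log(i+1)\text{ for all }i\le n\big)\le Cx/\sqrt n.$$

*(b) For each $B\ge1$ there are $n_B$ and $c_B>0$ such that, for $n\ge n_B$ and $h\le x\le n^{1/4}$,*
$$\mathbb P\Big(\min_{i\le n}Y_i\ge-x,\ B\sqrt n\le Y_n\le(B+1)\sqrt n\Big)\ge c_Bx/\sqrt n.$$

*(c) For $h\le x\le a\le2\log T$, the event*
$$E(a,x)=\Big\{\min_{t\le T}Y_t\ge-h,\ \min_{T/2\le t\le T}Y_t\ge a-x,\ Y_T\in[a,a+h]\Big\}$$
*has probability at least $cxT^{-3/2}$.*

*Proof.* (a) Let $\zeta$ be the first violation and $p_n=\mathbb P(\zeta>n)$. Optional stopping gives

$$\mathbb EM_{n\wedge\zeta}^+=\mathbb EM_{n\wedge\zeta}^-\le u_n:=Cx+2\mathbb E\log(1+n\wedge\zeta).$$

By Donsker's theorem, choose $\epsilon$ so that, for large $n$, the walk falls by $2\epsilon\sqrt n$ within $n$ steps with probability at least $3/4$. For $n\ge Cx^2$, splitting according to whether $M_n\le\epsilon\sqrt n$ gives

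$$p_{2n}\le p_n/4+u_n/(\epsilon\sqrt n).$$

Iterating from $n=\lceil Cx^2\rceil$ and using monotonicity yields $p_n\le Cu_n/\sqrt n$ for all $n$. The crude bound $u_n\le Cx+2\log(n+1)$ now gives

$$\mathbb E\log(1+\zeta)\le\sum_{n\ge0}\frac{p_n}{n+1}\le Cx.$$

Hence $u_n\le Cx$, proving (a).

(b) For fixed $\epsilon$ and large $n$, optional stopping shows that the walk leaves $[-x,\epsilon\sqrt n]$ at the top with probability at least $x/(4\epsilon\sqrt n)$. By (a), it remains inside through time $n/2$ with probability at most $Cx/\sqrt n$. For small $\epsilon$, it therefore exits at the top by time $n/2$ with probability at least $x/\sqrt n$. By Donsker's theorem, it then stays positive and ends in the required interval with probability at least $c_B$.

(c) Put $n=\lfloor T/3\rfloor$ and $n'=T-2n$. For a large constant $B$, all states $s,s'$ and all $|y|\le2\sqrt n$, we claim

$$\mathbb P_s\Big(Y_{n'}\in[y,y+h],\ S_{n'}=s',\ \min_{i\le n'}Y_i\ge-(B-1)\sqrt n\Big)\ge c/\sqrt n.$$

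Without the last condition, this follows for large $h$ from Berry–Esseen, reserving a fixed number of final steps to reach $s'$. If the last condition fails, one half of the path has oscillation at least $(B-3)\sqrt n$. By (7) and Azuma's inequality, this removes probability at most $Ce^{-c(B-3)^2}/\sqrt n$. The claim follows.

Apply (b) with depth $h$ to the first $n$ steps, and with depth $x$ to the last $n$ steps reversed. The claim joins any two such segments with probability at least $c/\sqrt n$, keeping $Y\ge\sqrt n$ between them and placing $Y_T$ in $[a,a+h]$. The resulting path lies in $E(a,x)$. Multiplying the three bounds proves (c). ∎

### A.3 Lower bounds on the endpoints

By Proposition 1(a), $V_Z\ge vT+a/\theta-C$ follows if every 1-admissible $\nu$ satisfies

$$\nu(Y_T\le a-x)\le Ce^{-x/2}\qquad(x\in\mathbb D).\tag{9}$$

For every interface, the terminal constraint and (8) give

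$$\nu(Y_T\le y)\le Ce^y/\sqrt T.\tag{10}$$

This proves the universal bound, with $a=\frac12\log T$.

Call a time $\tau\in\{0,\dots,T,\infty\}$ *visible* if each event $\{\tau=t\}$ is determined by $Z_t$. If $\tau$ is visible and $Y_\tau\le-x$ whenever $\tau$ is finite, then

$$\nu(\tau<\infty)\le C\sum_t\mathbb E(e^{Y_t};\tau=t)\le Ce^{-x}.\tag{11}$$

**Windows.** The first $t\le m$ with $Y_t\le-x$ is visible. The event $G_1$ that there is no such time has $\mathbb P(G_1)\le Cx/\sqrt{m+1}$. By (11) and (8),

$$\nu(Y_T\le a-x)\le Ce^{-x}+\frac{Cxe^{a-x}}{\sqrt{(m+1)T}}\le Cxe^{-x}.$$

**Running reward.** The event $\{Y_t<-x-2\log(t+1)\}$ is determined by $R_t$, and has capacity at most $Ce^{-x}(t+1)^{-2}$. The union of these events has $\nu$-probability at most $Ce^{-x}$.

Outside that union, the first third of the path satisfies the condition in Lemma 1(a). If also $Y_T\le a-x$, the reversed last third stays above $-a-2\log(T+1)$. By (8), the remaining mass is at most

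$$Ce^{a-x}x(\log T)T^{-3/2}=Cxe^{-x}.$$

**Small counter.** Bounded $k$ is covered by (10). Otherwise take $d=ck$ small enough that the counter has at most $k$ states, and put $a=\log(d\sqrt T)$. For $x>\sqrt d$, (10) bounds the left side of (9) by $Cde^{-x}\le Cx^2e^{-x}$.

For $x\le\sqrt d$, let $\tau$ be the first time that $Y_t\le-x$, provided this occurs by $T/2$ with the counter still running. Otherwise put $\tau=\infty$. This time is visible, so (11) applies.

If $\tau=\infty$, the walk either stays above $-x$ through time $T/2$, or reaches $d/x$ before falling to $-x$. Lemma 1(a) and optional stopping give $\mathbb P(\tau=\infty)\le Cx^2/d$. By (8), the remaining mass is at most $Ce^{a-x}x^2/(d\sqrt T)=Cx^2e^{-x}$.

**Two cells and the large counter.** Take $a=\frac32\log T$ and the curve (6). Then $U_0=0$, $U_T=Y_T-a$, and $U$ has bounded increments. Suppose $\tau$ is visible and, whenever finite, satisfies $U_\tau\le-x$ and $\min_{i\le\tau}U_i\ge-Cx$. We claim

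$$\nu(\tau<\infty)\le Cx^2e^{-x}.\tag{12}$$

Times with $b_t=0$ contribute at most $Ce^{-x}$, as in (11). If $b_t>0$, then $t\ge T/2$. Since $b_t-b_{t-i}\le2\log(i+1)$, the event $\{\tau=t\}$ implies

$$Y_t\le b_t-x,\qquad Y_i\ge-Cx,\qquad Y_{t-i}-Y_t\ge-Cx-2\log(i+1)\qquad(i\le t).$$

Apply Lemma 1(a) to the first and last thirds of $[0,t]$. Then (8) gives

$$\operatorname{cap}_t(\tau=t)\le Cx^2e^{b_t-x}T^{-3/2}=Cx^2e^{-x}(T-t+1)^{-2}.$$

Summing proves (12).

For two cells, let $\tau$ be the first inspection of level $x$ with $U_t\le-x$, counting $T$ as an inspection of every level. This time is visible. Inspections are at most $2x$ steps apart, so $U\ge-Cx$ through time $\tau$. Since $Y_T\le a-x$ forces $\tau\le T$, (9) follows. The same lower bound then holds for $V_H$.

For the large counter, (10) handles $x>2\log T$. For smaller $x$, apply (12) to the first time that $U_t\le-x$, provided the counter is still running. Any other path with $Y_T\le a-x$ has reached $C_1\sqrt{T\log T}$. For large $C_1$, this has $\mathbb P$-probability at most $T^{-3/2}$. By (5), these paths have total capacity at most $Ce^{-x}$. ∎

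### A.4 The finite-memory inequality

**Proof of Proposition 2.** Put $\eta=2\delta/k<1$, and define

$$X_t=\log\mathbb E(e^{M_t}\mid Z_t),\qquad \Phi_t=\mathbb Ee^{-\eta X_t}.$$

On a cell $z$, (5) gives $W_t=X_t+\log\mathbb P(Z_t=z)+O(1)$. There are at most $k|\mathcal S|$ cells. By Cauchy–Schwarz,

$$\big(\mathbb Ee^{-\eta W_t/2}\big)^2\le C\Phi_t\sum_z\mathbb P(Z_t=z)^{1-\eta}\le C(k|\mathcal S|)^\eta\Phi_t\le C\Phi_t.$$

It therefore suffices to prove $\Phi_t\le Ce^{-ct/k^2}$. We use a potential that decreases when two independent runs share a cell. Define

$$\varphi(y)=1+\tfrac1{10}e^{-\eta\sqrt{1+y^2}},\qquad F(x,x')=e^{-\eta(x+x')}\varphi(x-x').$$

Direct differentiation gives $|\varphi'|\le\eta/10$ and $-\eta/10\le\varphi''\le\eta^2/10$. Hence

$$F_{xx}-F_x=e^{-\eta(x+x')}\big[(\eta+\eta^2)\varphi-(1+2\eta)\varphi'+\varphi''\big]>0.$$

Thus $F$ is convex in $e^x$ and, by symmetry, in $e^{x'}$. With primes on random variables denoting an independent run, put $\Psi_t=\mathbb EF(X_t,X_t')$. Then $\Phi_t^2\le\Psi_t\le1.1\,\Phi_t^2$.

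*Updating memory cannot increase the potential.* Fix $\ell$ so that $\xi=M_{t+\ell}-M_t$ has positive variance from every starting state. The next $\ell$ states are conditionally independent of $H_t$ given $Z_t$, and together with $Z_t$ they determine $Z_{t+\ell}$. Therefore

$$e^{X_{t+\ell}}=\mathbb E(e^{X_t+\xi}\mid Z_{t+\ell}).$$

Jensen's inequality in each run gives $\Psi_{t+\ell}\le\mathbb EF(X_t+\xi,X_t'+\xi')$.

*Shared cells decrease it.* Condition on $(Z_t,Z_t')$. The increments $\xi,\xi'$ are then independent, bounded and centered. Put $y=X_t-X_t'$ and $\Delta=\xi-\xi'$. The bound on $\varphi'$ gives

$$\mathbb E\big[e^{-\eta(\xi+\xi')}\varphi(y+\Delta)\big]\le\mathbb E\varphi(y+\Delta)+C\eta^2.$$

The upper bound on $\varphi''$ gives $\mathbb E\varphi(y+\Delta)\le\varphi(y)+C\eta^2$. If $Z_t=Z_t'$, then $y=0$ and $\varphi(0)-\varphi(\Delta)\ge c\eta\Delta^2$, so the stronger bound $\mathbb E\varphi(\Delta)\le\varphi(0)-c\eta$ holds. Removing the conditioning,

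$$\Psi_{t+\ell}\le\Psi_t+C\eta^2\Phi_t^2-c\eta\sum_z\big[\mathbb E(e^{-\eta X_t};Z_t=z)\big]^2.$$

By Cauchy–Schwarz, the sum is at least $\Phi_t^2/(k|\mathcal S|)$. The constants so far do not depend on $\delta$. Taking $\delta$ small gives $\Psi_{t+\ell}\le(1-c/k^2)\Psi_t$. Since $\Psi_t\le C$ for $t<\ell$, iteration completes the proof. ∎

### A.5 Upper bounds on the endpoints

For each row of the table we construct a $C$-admissible law supported on $\{Y_T\le a+C\}$. Continuations preserve the full-history, count, window and $k$-state types, and each $a$ increases with $T$. Proposition 1(b) then gives the required upper bound. To cover the shorter horizons, we allow $m\le0.6T$ and $k\le2\sqrt T/\log T$.

Call a cell *overloaded* if it violates (4). Suppose a path avoids all overloaded cells with $\nu$-probability at least $1/2$. Conditioning on this event gives a $2K$-admissible law without enlarging the support. We call this *trimming*.

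**Lemma 2.** *Let $B\ge1$, $n_B\le n\le0.9T$ and $(B+1)\sqrt n\le2\sqrt T$. Let $G$ be the event in Lemma 1(b) with $x=h$, and put*

$$a=\tfrac12\log(nT),\qquad \nu=\mathbb P\big(\,\cdot\mid G,\ Y_T\in[a,a+h]\big).$$

*Then $\nu$ satisfies (4) for the full history, with $K=C_B$, at all $t\le n$ and at $t=T$. For $t\ge n$,*

$$\nu\le C\sqrt{\frac{T}{T-t+1}}\;\mathbb P(\,\cdot\mid G)\quad\text{on }\sigma(H_t),\tag{13}$$

*where $C$ does not depend on $B$.*

*Proof.* By Berry–Esseen, the terminal event has conditional probability at least $c/\sqrt T$ given $H_n$ on $G$. Given $H_t$, its probability is at most $C/\sqrt{T-t+1}$. This proves (13). At time $T$, the density of $\nu$ relative to $\mathbb P$ is at most $C_B\sqrt{nT}\le C_Be^{Y_T}$ on its support.

For $t\le n$, the density on $\sigma(H_t)$ is at most $C\,\mathbb P(G\mid H_t)/\mathbb P(G)$. It vanishes unless $Y_t\ge-h$. In that case optional stopping gives $\mathbb P(G\mid H_t)\le C(Y_t+h+1)/\sqrt n$. The density is therefore at most $C_Be^{Y_t}$, and (5) applies. ∎

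**Arbitrary $k$-state interfaces.** We will choose a constant $B\ge4$ and then a constant $k_0$. Adding unused states lets us assume $k\ge k_0$, at a cost of $O(1)$ in $a$. Take $\nu$ from Lemma 2 with $n=k^2$. A cell of capacity at least one is never overloaded when $K\ge1$. By trimming, it suffices to show

$$\nu(W_t<0\text{ for some }n<t<T)\le1/2.\tag{14}$$

Let $W_{j,t}$ be $\log[\beta^{t-j}Q(Z_t=z'\mid Z_j=z)]$, evaluated along the path. Since $Z$ is Markov under $Q$,

$$W_t\ge W_n+W_{n,in}+W_{in,t}\qquad(i\ge1,\ t\ge in).\tag{15}$$

Summing (5) over cells also gives

$$\mathbb E\big[\exp(Y_t-Y_j-W_{j,t})\mid H_j\big]\le Ck.\tag{16}$$

We bound the three terms in (15).

First, $Y_n\ge Bk$ on $G$. By (16) and Lemma 1(b),

$$\mathbb P(W_n<Bk/2\mid G)\le C_Bk^2e^{-Bk/2}.$$

Second, put $u_i=B/4+\epsilon(i-1)$, where $\epsilon>0$ is a small constant. Proposition 2, applied to the continuation after $H_n$, gives

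$$\mathbb P\big(W_{n,in}<(u_i-B/2)k\mid H_n\big)\le Ce^{-\delta B/4+(\delta\epsilon-c)(i-1)}\le Ce^{-c'(B+i)}.$$

Third, consider the times $t<T$ in the block $(in,(i+1)n]$. If $W_{in,t}<-u_ik$, then either $Y_t-Y_{in}<-u_ik/2$ or $Y_t-Y_{in}-W_{in,t}>u_ik/2$. By Azuma's inequality and (16), the conditional probability that this happens anywhere in the block is at most

$$Ce^{-cu_i^2}+Ck^3e^{-u_ik/2}\le Ce^{-c'(B+i)}.$$

Outside these exceptional events, (15) is nonnegative. Transfer the estimates to $\nu$ using (13). Blocks ending by $T/2$ cost a constant factor. Later blocks cost a factor $C\sqrt T$, but have $i\ge(\log T)^2/8-1$, so their total contribution is $o(1)$. The left side of (14) is thus at most

$$Ce^{-c'B}+C_Bk^2e^{-Bk/2}+o(1).$$

Choosing $B$, then $k_0$, then $T$ large proves (14).

**Windows.** A longer window refines a shorter one, so we may assume $m$ exceeds a fixed constant. Use Lemma 2 with $B=1$ and $n=\lfloor3m/2\rfloor$. For $n<t<T$, we have $t-m\ge t/3$ and $T/(T-t+1)\le t$. Hence (13) gives $\nu\le Ct\,\mathbb P$ on $\sigma(H_t)$.

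The nonzero probabilities $Q(S_j=s)$ are bounded below. Applying (5) to the window alone therefore gives

$$\operatorname{cap}_t(Z_t=z)\ge c\beta^{t-m}e^{Y_t-Y_{t-m}}\,\mathbb P(Z_t=z).$$

For large $K$, an overloaded cell must have $Y_t-Y_{t-m}\le-ct-\frac12\log K$. By Azuma's inequality, the $\nu$-probability of ever entering one is at most $\sum_tCte^{-ct}K^{-c}$. This is below $1/2$ for large $K$, and trimming applies.

**Full history.** Let $\nu=\mathbb P(\,\cdot\mid E(a,x))$. For $t\le T/2$, divide the remaining steps into thirds. Lemma 1(a) and (7) give

$$\mathbb P(E(a,x)\mid H_t)\le C(Y_t+h+1)_+\,xT^{-3/2}.$$

By Lemma 1(c), the density of $\nu$ on $\sigma(H_t)$ is at most $Ce^{Y_t}$. Thus (4) holds for the full history through time $T/2$, for every permitted pair $(a,x)$.

At later times the density is at most $CT^{3/2}/x$, and it vanishes unless $Y_t\ge a-x$. Taking $a=\frac32\log T$ and $x=h$ gives (4) at all times. This bounds $V_H$, and hence also the two-cell and large-counter endpoints.

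**Transition counts.** It suffices to treat $Z_t=N_t$. Take $a=\frac32\log T-\log\log T$ and $x=\frac14\log T$. Let $E'$ consist of the paths in $E(a,x)$ with two further properties:

1. Every $\lceil\log^2T\rceil$ consecutive times include a visit to the initial state.
2. At most $T^{2/3}$ times $i$ satisfy $|Y_i|\le\log^3T$.

The first property fails with probability at most $CTe^{-c\log^2T}$. For the second, (7) bounds the expected number of such times by $C\sqrt T\log^3T$, from any state and height. Markov's inequality and the strong Markov property then give an exponential tail on that scale. Both failure probabilities are $o(T^{-2})$, so

$$\mathbb P(E')\ge\tfrac12\mathbb P(E(a,x))\ge ce^{-a}.$$

Put $\nu=\mathbb P(\,\cdot\mid E')$. The preceding argument gives (4) for $t\le T/2$, and $Y_T\ge a$ gives it at $T$.

Fix $T/2<t<T$ and a cell $\{N_t=z\}$. On this cell $Y_t$ has a constant value $y$. If $y<a-x$, the cell has no $\nu$-mass. If $y\ge a$, the density bound $Ce^a$ suffices. It remains to treat $a-x\le y<a$.

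A path of length $t$ consists of $n$ complete excursions from the initial state, followed by a remainder. Cyclically rotating the complete excursions preserves both $N_t$ and the path's $\mathbb P$-probability. Consider an orbit that contains a prefix of a path in $E'$, and let $\tau$ be the last return time of that prefix. By the first property,

$$n\ge cT/\log^2T,\qquad Y_\tau\le a+C\log^2T.$$

The rotation beginning at return time $j$ passes through height $Y_\tau-Y_j$. It can be a prefix of a path in $E'$ only if $Y_j\le Y_\tau+h$. Since also $Y_j\ge-h$, the second property leaves at most $T^{2/3}$ such rotations. Averaging over orbits gives

$$\mathbb P(E'\mid N_t=z)\le CT^{-1/3}\log^2T\le Ce^{-x}.$$

Consequently,

$$\nu(N_t=z)\le Ce^{a-x}\,\mathbb P(N_t=z)\le Ce^y\,\mathbb P(N_t=z),$$

and (5) gives admissibility. This establishes every row of the table, and with it Theorems 1 and 2. ∎
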